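# The Annotation Cost of Strength: Optimal Recovery of Event Boundaries from Weak Labels with an Unknown Annotator

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak label says whether a segment contains an event, but not where the event starts or ends. We determine how many weak labels are needed to recover every onset and offset to within $\varepsilon$ when the annotator reports an event only after hearing a sufficient fraction of it. If this fraction is fixed but unknown, the optimal cost for $M$ events is $(2M+1+o(1))\log_2(1/\varepsilon)$ labels. If it varies randomly between judgments, with an arbitrary unknown distribution, the boundaries can still be recovered. The cost of adaptive labeling is then governed by the probability that **three** judgments use nearly the same fraction, and the cost of non-adaptive labeling by the probability that **four** do. We prove lower bounds that match up to logarithmic factors, and we also solve both problems for a known distribution. Adaptivity improves the dependence on $\varepsilon$ exponentially for a consistent annotator, but by at most logarithmic factors when the required fraction has a bounded density.

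## 1 Introduction

Sound event detectors benefit from training and evaluation labels with precise timing (Hershey et al., 2021). Such strong labels are expensive, so large datasets usually ask only whether an event is present in a segment. This raises the question of how many weak labels a strong label is worth.

Martinsson et al. (2025) study an annotator who reports presence when a segment covers at least a fraction $\gamma$ of an event. They compare fixed-length labeling (FIX) with an oracle (ORC) that knows the true boundaries. ORC is perfectly accurate with $2M+1$ labels, whereas the expected accuracy of FIX around an isolated event is at most about $0.76$ when $\gamma=1/2$. They regard this gap as intrinsic to non-adaptive labeling, and they leave open how to imitate ORC without biasing the labels. Their model also leaves out variability in perception.

The obstacle is that the annotator is unknown. Lengthening a segment until its label changes finds the moment at which the annotator has heard enough. This moment follows the onset by an unknown delay, which averaging does not remove.

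In this work, we measure the delay using segments that lie inside the event, and we decode all labels jointly. This removes the accuracy gap, even without adaptivity. We then determine the optimal cost of doing so.

Table 1 summarizes the answer for an annotator who uses criterion number $k$ with probability $p_k$, for example a worker drawn from an anonymous crowd. The table holds for every probability vector $p$.

| | Criteria known | Criteria unknown |
|---|---|---|
| Adaptive | $\dfrac{M}{\lVert p\rVert_\infty^2+\varepsilon^2}$ | $\dfrac{M}{\lVert p\rVert_3^3+\varepsilon^2}$ |
| Non-adaptive | $\dfrac{T}{\varepsilon\lVert p\rVert_2^2+\varepsilon^2}$ | $\dfrac{T}{\varepsilon\lVert p\rVert_4^2+\varepsilon^2}$ |

*Table 1: The minimax number of noisy weak labels, up to logarithmic factors, for locating $M$ events to within $\varepsilon$ in a recording of length $T$ (Corollary 1).*

Our contributions are:

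- The exact leading cost of imitating ORC with the annotator of Martinsson et al. (Theorem 1).
- Adaptive and non-adaptive methods for an unknown stochastic annotator, with no smoothness or parametric assumption, and nearly matching lower bounds (Theorems 2 and 3).
- The optimal cost for every known criterion distribution, which shows what measuring the annotator in advance can save (Theorem 4).

## 2 Problem Setting

### 2.1 The Assumed Recordings

A recording $[0,T]$ contains an unknown number $M\ge1$ of events $e_i=(a_i,b_i)$. Their lengths $d_i$ lie in $[1,D]$, where $D\ge2$ is a known constant. Consecutive events are at least one time unit apart. Their positions are otherwise arbitrary. We pad the recording with silence, so any interval $q=(s,t)$ can be queried.

### 2.2 The Assumed Annotator Model

**Definition 1.** Independently for each query $q$, the annotator draws *presence criteria* $(\gamma_1,\dots,\gamma_M)\in(0,1]^M$ from a fixed joint distribution. Event $e_i$ is *detected* if $|e_i\cap q|\ge\gamma_i d_i$. The label is $1$ if some event is detected and $0$ otherwise. It is then flipped with a known probability $\rho<1/2$.

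We write $G_i$ for the law of $\gamma_i$. The laws may differ between events, and the criteria within a query may be dependent. The annotator of Martinsson et al. is the case where $\rho=0$ and all $\gamma_i$ equal one constant $\gamma$.

### 2.3 Accuracy and Cost

**Definition 2.** A method is *accurate* if, with probability at least $1-\delta$, it returns exactly $M$ intervals whose endpoints are within $\varepsilon$ of the corresponding true endpoints.

An accurate method therefore reconstructs the ORC segments. Each returned presence segment has label accuracy at least $1-2\varepsilon$ in the sense of Martinsson et al.

The cost is the expected number $B$ of labels, which is the method-dependent part of their cost model. An *adaptive* method chooses each query using earlier labels. A *non-adaptive* method chooses a list of $B$ queries in advance. Both may be randomized.

Throughout, $\delta\le1/10$, $\varepsilon$ is smaller than a suitable constant, and $L=\log(T/(\varepsilon\delta))$. We use the following conventions:

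- Non-adaptive upper bounds assume that all criteria are at most a known constant $\bar\gamma\in[1/2,1)$. Section 5 shows why such a bound is needed.
- Lower bounds concern the worst case and assume $T\ge4M$. In Theorems 2–4 they also assume $\rho>0$.
- Constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, depend only on $D$, $\rho$ and $\bar\gamma$.

## 3 The Cost of Imitating ORC with a Deterministic Annotator

Consider an event $(a,b)$ of length $d$, and put $w=\gamma d$. The query $(s,t)$ detects it exactly when

$$t\ge u:=a+w,\qquad s\le v:=b-w,\qquad t-s\ge w. \tag{1}$$

Long segments reveal $u$ and $v$, and segments inside the event reveal $w$. Hence $a=u-w$ and $b=v+w$ can be found without knowing $\gamma$.

**Theorem 1.** Let $\rho=0$, and let all events share a fixed unknown $\gamma\in(0,1]$. A deterministic adaptive method finds all boundaries to within $\varepsilon$ using at most

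$$(2M+1)\log_2(1/\varepsilon)+O(M\log 2T)$$

labels. Conversely, an accurate method that never uses more than $B$ labels on recordings with $M$ events satisfies

$$B\ge(2M+1)\log_2(1/\varepsilon)-O\big(M+\log\log(1/\varepsilon)\big).$$

*Proof.* The proof is in Appendix A.2. It shows that a method must resolve $2M+1$ parameters, namely the boundaries and the criterion. ∎

Each additional bit of temporal precision thus costs as many labels as one ORC annotation.

## 4 The Cost of Imitating ORC with a Stochastic Annotator

Section 4.1 defines the quantities that determine the cost. Sections 4.2 and 4.3 treat unknown annotators, and Section 4.4 treats known ones.

### 4.1 Agreement Between Judgments

**Definition 3.** For $j=2,3,4$, the *agreement* $\kappa_j(G,h)$ is the probability that $j$ independent draws from $G$ are all within $h$ of each other. We also set $\kappa_\infty(G,h)=\sup_x G([x,x+h])$.

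**Definition 4.** Let $p$ be a finite probability vector. A law has *profile* $p$ if it selects $c_k$ with probability $p_k$, for some values $c_k\in(0,\bar\gamma]$ that need not be distinct.

### 4.2 Adaptive Weak Labeling

**Theorem 2.** There is an adaptive method, given no information about the $G_i$, that is accurate for every annotator and has cost

$$O\Big(L^3\sum_{i=1}^M\frac1{\kappa_3(G_i,\varepsilon)}\Big)=O\Big(\frac{ML^3}{\varepsilon^2}\Big).$$

Conversely, for every $p$, a method that is accurate whenever each $G_i$ has profile $p$ has cost at least

$$\frac{cM}{\|p\|_3^3+\varepsilon^2}.$$

*Proof.* The proof is in Appendix A.4. The method aligns two response curves at a random level. A jump of height $J$ contains that level with probability about $J$ and takes about $J^{-2}$ labels to verify, which explains the third power. For the lower bound, we arrange the criteria so that they imitate a uniform distribution. ∎

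### 4.3 Non-Adaptive Weak Labeling

**Theorem 3.** For every $\Phi\in[\varepsilon^{-1},\varepsilon^{-2}]$, there are a fixed list of $O(T\Phi L^{3/2})$ queries and a decoder, given no information about the $G_i$, that are accurate whenever each event $i$ has some $h\in[\varepsilon,1]$ with

$$\frac{h}{\varepsilon^2\sqrt{\kappa_4(G_i,h)}}\le\Phi. \tag{2}$$

The choice $\Phi=\varepsilon^{-2}$ always qualifies. Conversely, for every $p$, a non-adaptive method that is accurate for all laws with profile $p$ has cost at least

$$\frac{cT}{(\varepsilon\|p\|_4^2+\varepsilon^2)\sqrt{\log(1/\varepsilon)}},$$

even when $M=1$.

*Proof.* The proof is in Appendix A.5. With $n$ labels per unit time, a jump of height $p_k$ can be located to about $1/(np_k^2)$. Combining the jumps gives an error of about $1/(n\sqrt{\sum_k p_k^4})$. The lower bound shows that no uneven or random placement of queries does substantially better. ∎

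### 4.4 Weak Labeling with a Known Annotator

**Theorem 4.** If the laws $G_i$ are known, there are accurate adaptive and non-adaptive methods with respective costs

$$O\Big(L^2\sum_{i=1}^M\frac1{\kappa_\infty(G_i,\varepsilon)^2}\Big)
\quad\text{and}\quad
O\Big(\frac{TL}{\varepsilon\min_i\kappa_2(G_i,\varepsilon)}\Big).$$

Conversely, for every law $G$, methods that are accurate when all $G_i=G$ have respective costs at least

$$\frac{cM}{\kappa_\infty(G,\varepsilon)^2}
\quad\text{and}\quad
\frac{cT}{\varepsilon\,\kappa_2(G,\varepsilon)}.$$

*Proof.* The proof is in Appendix A.6. It reuses the queries of Theorems 2 and 3, but the informative response levels are now known in advance. ∎

## 5 Results

### 5.1 The Minimax Cost

**Corollary 1.** Let $\rho>0$ and $T\ge4M$. For every $p$, Table 1 gives the optimal worst-case cost when each $G_i$ has profile $p$, up to factors $O(L^3)$.

*Proof.* By Definition 4 and Lemma 1 in the appendix, a law with profile $p$ satisfies

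$$\kappa_j(G,\varepsilon)\ge c(\|p\|_j^j+\varepsilon^{j-1}),\qquad \kappa_\infty(G,\varepsilon)\ge c(\|p\|_\infty+\varepsilon).$$

The upper bounds follow, using $h=\varepsilon$ or $h=1$ in (2). Theorems 2 and 3 give the lower bounds for unknown criteria. For known criteria, apply Theorem 4 with $c_k=(p_1+\dots+p_k)/2$, omitting zero entries of $p$. This law has $\kappa_\infty\le\|p\|_\infty+2\varepsilon$ and $\kappa_2\le\|p\|_2^2+4\varepsilon$. ∎

### 5.2 The Value of Adaptivity and of Knowing the Annotator

Suppose that $\rho>0$ and the criterion is uniform on an interval of length $\sigma\ge\varepsilon$. Then $\kappa_\infty(G,\varepsilon)=\varepsilon/\sigma$, $\kappa_j(G,\varepsilon)\asymp(\varepsilon/\sigma)^{j-1}$ and $\kappa_4(G,\sigma)=1$. Whether or not $G$ is known, Theorems 2–4 give the optimal costs, up to logarithmic factors, as

$$M\sigma^2/\varepsilon^2\ \text{ (adaptive)},\qquad T\sigma/\varepsilon^2\ \text{ (non-adaptive)}.$$

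Adaptivity saves a factor $T/M$ by skipping silence and a factor $1/\sigma$ by concentrating on the annotator's transition region. The second saving stops growing once $\varepsilon$ falls below $\sigma$.

Knowing the annotator matters when the criteria form clusters. With $k\le\varepsilon^{-2/3}$ equally likely criteria, it lowers the non-adaptive cost from $Tk^{3/2}/\varepsilon$ to $Tk/\varepsilon$. If one criterion has probability $J\ge\varepsilon^{2/3}$ and each of the others has probability at most $\varepsilon$, it lowers the adaptive cost from $M/J^3$ to $M/J^2$.

### 5.3 Limits of Fixed Designs

Long segments alone cannot identify boundaries, however densely they overlap. For $\gamma=1/2$, (1) shows that events of lengths $1$ and $2$ with the same midpoint give identical labels on all segments of length at least $1$.

The condition $\bar\gamma<1$ is also necessary. Put $\Delta=3\varepsilon$, and compare the event $(a,b)$ with $w=d$ to the event $(a-\Delta,b+\Delta)$ with $w=d+\Delta$. By (1), only queries with $s\in(a-\Delta,a]$ and $t\in[b,b+\Delta)$ distinguish them. These sets of queries are disjoint for distinct pairs $a,b\in\Delta\mathbb Z$. If criteria near $1$ are allowed, a fixed list therefore needs $cT/\varepsilon^2$ queries even for deterministic annotators.

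## 6 Related Work

### 6.1 Strong Labels from Weak Labels

The presence criterion, the ORC benchmark and the cost model are those of Martinsson et al. (2025). Martinsson et al. (2024) use the same criterion with label flips to evaluate an adaptive method guided by a prediction model. Martín-Morató and Mesaros (2023) reconstruct strong labels from crowdsourced labels on overlapping segments. Both reconstruction methods are evaluated empirically. We know of no earlier recovery guarantee, or lower bound over all query strategies, for this annotator model.

### 6.2 Search with Noisy Answers

Karp and Kleinberg (2007) and Gretta and Price (2023) find where an unknown monotone response curve crosses a given level. In our setting, such a crossing is a biased estimate of a boundary.

Graf and Thuot (2026) detect, refine and verify the jumps of a piecewise-constant function. Their detection cost is the reciprocal of spacing times squared jump height, and it is the closest precedent for the third power in Theorem 2. Our curves may have no jumps, and our target is the displacement between two unknown curves.

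Our random choice of precision is a form of Levin's work investment strategy (see Goldreich, 2017). Lau and Scarlett (2025) prove an adaptivity gap for a related problem, mean estimation from one-bit interval queries.

### 6.3 Estimating a Shift with Unknown Shape

Estimating the shift between two monotone response curves is classical in bioassay. Mantel and Schneiderman (1975) give nonparametric confidence intervals for it, and our decoders likewise test candidate shifts.

For direct samples, Compton and Valiant (2025) use interval tests for location estimation and show that unknown shape can make two-point testing rates unattainable. Their lower bound hides random steps in a smoother distribution, as does ours in Theorem 2. To our knowledge, the third- and fourth-order characterizations are new.

## 7 Discussion

**Implications for practical annotation.** The accuracy ceiling of FIX comes from using one segment length and assigning each answer to the whole segment. A single batch of queries with varied lengths has no such ceiling. Whether adaptivity is worth its complexity depends on the event density and on the consistency of the annotators.

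**Implications for model evaluation.** The recovered boundaries converge to the true ones for every criterion distribution covered by the theorems. Evaluation sets can therefore be built from weak labels without rewarding detectors for imitating the annotators' delay.

**Limitations.** We assume independent judgments that depend on an event only through the amount heard. Memory of earlier segments, or unequal salience within an event, would violate this. We count labels and do not charge for repeated listening. The constants are not optimized, and the one for the initial isolation step is exponential in $D$. The factor $M$ in the lower bound of Theorem 2 allows the values $c_k$ to differ between events. We have not determined the optimal dependence on $M$ when all events share one unknown stochastic law.

## 8 Conclusions

Weak labels determine event boundaries even when the annotator is unknown and inconsistent. For a fixed criterion, each bit of precision costs $2M+1$ labels. For a random criterion, the cost is set by agreement between judgments, and the relevant order of agreement depends on whether the method is adaptive and whether the annotator is known.

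## A Appendix

We apply Hoeffding's inequality with failure probability $(\varepsilon\delta/T)^C$ for a large constant $C$. Estimating a label probability to within $J$ then takes $O(L/J^2)$ labels. Each method uses only polynomially many such bounds in $T/(\varepsilon\delta)$. With probability at least $1-\delta(\varepsilon/T)^4$ they all hold, and we prove correctness on that event.

### A.1 Agreement and Isolation of Events

**Lemma 1.** Let $h\le1$. Partition the line into cells of a common length $\asymp h$, with $G$-masses $g_k$. Then

$$\sum_k g_k^j\asymp\kappa_j(G,h)\ge ch^{j-1}\quad(j=2,3,4),\qquad \max_k g_k\asymp\kappa_\infty(G,h)\ge ch.$$

*Proof.* Draws within $h$ of each other lie in a run of $O(1)$ consecutive cells. Summing over runs and applying Hölder's inequality gives $\kappa_j\le C\sum g_k^j$. For the reverse bound, split each cell into $O(1)$ pieces of length at most $h$ and apply Hölder's inequality again. The same coverings handle $\kappa_\infty$. The lower bounds follow because only $O(1/h)$ cells meet $(0,1]$. ∎

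**Lemma 2.** Fix a constant $\eta_0\in(0,1/10]$. The number of events, and all boundaries to within $\eta_0$, can be found with $O(TL)$ non-adaptive labels or $O(ML^2)$ adaptive labels. For the annotator of Theorem 1, $O(M\log2T)$ adaptive labels suffice, with no error.

*Proof.* Put $\eta=\eta_0/5$, $K=\lceil D/\eta\rceil$, $\theta_j=4^{-j}$ and $\tau=\theta_K/2$. A *grid segment* has endpoints in $\eta\mathbb Z\cap[-1,T+1]$ and length at most $D+1$. Let $P(q)$ be the probability that some event is detected in $q$.

**1. The grid probabilities determine the events.** Suppose two recordings, each with its own annotator, satisfy $|P(q)-P'(q)|\le\tau$ on all grid segments. Let $e$ be an event of the first recording, and let $w_j$ be the lower $\theta_j$-quantile of its threshold $\gamma d$. Since $D\ge w_0\ge\dots\ge w_K>0$, some $j<K$ has $w_j-w_{j+1}\le\eta$.

Given $x\in e$, take a subinterval of $e$ of length $w_j$ containing $x$, and round it outward to a grid segment $q$. Then $|q|\le w_j+2\eta$ and $P(q)\ge\theta_j$, and $q$ meets no other event of the first recording.

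In the second recording, $q$ either contains a whole event or meets at most two events. Some event $e'$ is therefore detected in $q$ with probability at least $(\theta_j-\tau)/2$. Round $q\cap e'$ outward to a grid segment $q'\subseteq q$. Then

$$P(q')\ge(\theta_j-\tau)/2-\tau\ge\theta_{j+1}.$$

This forces $|q'|\ge w_{j+1}$, so $|q\cap e'|\ge w_j-3\eta$. Hence $|q\setminus e'|\le5\eta$, and $x$ is within $\eta_0$ of $e'$.

The $\eta_0$-neighborhoods of distinct events are separated, so all of $e$ lies in the neighborhood of a single $e'$. By symmetry, $e'$ lies in the neighborhood of an event of the first recording, which must be $e$. The events thus correspond bijectively, with boundaries within $\eta_0$.

**2. The methods.** Estimate $P$ to within $\tau/2$ on all $O(T)$ grid segments. Return any recording that, with some annotator, fits the estimates to within $\tau/2$. Step 1 proves the non-adaptive claim.

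The adaptive method first subdivides the recording dyadically, down to unit cells. At each visited interval, it queries the $D$-neighborhood $O(L)$ times and keeps the interval if the majority label is $1$. An interval that meets an event is kept. An interval whose neighborhood meets no event is discarded. Thus $O(M)$ intervals are visited at each of $O(\log2T)$ levels.

Only $O(M)$ grid segments meet the remaining unit cells, and $P=0$ on all others. Estimate $P$ on the former and decode as before. For the annotator of Theorem 1, each test takes a single label. ∎

**The response curve.** We now treat each event $e=(a,b)$ separately. Lemma 2 supplies points $s_0\in[a-\frac12,a]$ and $t_0\in[b,b+\frac12]$. Clipping a query to $(s_0,t_0)$ preserves its overlap with $e$ and excludes all other events. Define

$$R(x)=\rho+(1-2\rho)\Pr(\gamma d\le x).$$

By (1), the clipped query $(s,t)$ has label $1$ with probability

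$$R\big(\min\{t-a,\ b-s,\ t-s\}\big). \tag{3}$$

The function $R$ is nondecreasing. It equals $\rho$ on $(-\infty,0]$ and $1-\rho$ on $[d,\infty)$.

### A.2 Proof of Theorem 1

**1. Upper bound.** Apply Lemma 2 with $\eta_0=1/10$, and let $\zeta$ be a small constant multiple of $\varepsilon$. A bisection to precision $\zeta$ takes $\log_2(1/\varepsilon)+O(1)$ labels.

For the first event, find $u$ with queries $(s_0,t)$ and $v$ with queries $(s,t_0)$. This gives the midpoint $(u+v)/2$ to within $\zeta$. A segment centered at this estimate has label $0$ if its length is below $w$, and label $1$ if its length is at least $w+2\zeta$. A third bisection therefore gives $w$, and hence $a$, $b$ and $\gamma$, to within $O(\zeta)$.

Each further event needs two bisections:

- If the estimate of $\gamma$ is outside $[1/4,3/4]$, find $u$ and $v$, and use $d=(v-u)/(1-2\gamma)$.
- Otherwise $\gamma\in[1/5,4/5]$. Lemma 2 supplies $s_1\in[a,a+1/5]$, and $b-s_1\ge4d/5\ge w$. The query $(s_1,s_1+x)$ thus has label $1$ exactly when $x\ge w$. Find $u$ and $w$, and use $d=w/\gamma$.

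The denominators are bounded away from zero, so $a=u-\gamma d$ and $b=a+d$ are found to within $O(\zeta)$. In total there are $3+2(M-1)=2M+1$ bisections.

**2. Lower bound.** Draw, independently and uniformly,

$$a_i\in4(i-1)+[1,\tfrac54],\qquad b_i\in4(i-1)+[\tfrac52,\tfrac{11}4],\qquad\gamma\in(0,1].$$

Fix the method's randomness so that it succeeds with probability at least $3/4$. Call an instance *fragile* if some query $(s,t)$ made on it has $|t-u_1|$, $|s-v_1|$ or $|t-s-w_1|$ at most $16\varepsilon$.

Moving $a_1$ by at most $16\varepsilon$ moves each of $u_1,v_1,w_1$ by at most $16\varepsilon$. On a non-fragile instance, this changes no label. Fix all parameters except $a_1$. In any interval of length $16\varepsilon$, the successful non-fragile values of $a_1$ share one output, so they have measure at most $2\varepsilon$. Successful non-fragile instances therefore have probability at most $1/8+8\varepsilon\le1/4$.

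The decision tree has at most $2^B$ leaves. For a given leaf, the probability that all boundaries are within $\varepsilon$ of its output is at most $(8\varepsilon)^{2M}$. Given the boundaries, $u_1,v_1,w_1$ are affine in $\gamma$ with slopes of absolute value at least $1$. The queries leading to the leaf thus satisfy the fragility condition with probability at most $96B\varepsilon$. Therefore

$$2^B(8\varepsilon)^{2M}\cdot96B\varepsilon\ge1/2.$$

This gives $B+\log_2B\ge(2M+1)\log_2(1/\varepsilon)-6M-8$, which implies the claim. ∎

### A.3 Reducing the Lower Bounds to One Event

Put $\Delta=3\varepsilon$. Each remaining lower bound uses two equally likely hypotheses about one event inside a block of length $4$. Given some side information, which is revealed only to the decoder, the two events are fixed and differ by $\Delta$ in a boundary. An estimator with error probability at most $1/5$ then requires

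$$\mathbb E\,\mathrm{TV}\ge3/5. \tag{4}$$

Here TV is the total variation distance between the two transcript laws, and the expectation is over the side information.

**Adaptive methods.** Place independent copies of the problem in $M$ blocks, with independent criteria. Each query has two endpoints, so some block has an endpoint in its interior for at most $2B/M$ queries in expectation. Simulate all the other blocks.

A query with no endpoint inside the chosen block either contains its event or misses it, so its label can be simulated. Any other query needs at most one real label: if a simulated event is detected, draw the label from $\mathrm{Ber}(1-\rho)$, and otherwise forward the query. By Markov's inequality, stopping before the number of real labels exceeds $n=20B/M$ adds at most $1/10$ to the error. Thus (4) holds for an adaptive method with at most $n$ labels.

**Non-adaptive methods.** Some one of the $\lfloor T/4\rfloor$ blocks has an endpoint in its interior for at most $2B/\lfloor T/4\rfloor$ queries in expectation. Put the single event there. With probability at least $9/10$, there are at most $n=20B/\lfloor T/4\rfloor$ such queries, and the other queries are uninformative. By averaging, (4) holds for some deterministic list of at most $n$ queries.

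It remains to bound $n$ from below in each case. We use that the KL divergence and squared Hellinger distance between Bernoulli laws with means $x,y\in[\rho,1-\rho]$ are at most $C(x-y)^2$.

### A.4 Proof of Theorem 2

**1. The alignment problem.** Let $\zeta\asymp\varepsilon$. Suppose we can sample labels with means $f(x)$ and $g(y)$ such that, for unknown $\alpha,\beta\in[0,1]$,

$$R(x-\alpha-\zeta)\le f(x)\le R(x-\alpha),\qquad R(y-\beta-\zeta)\le g(y)\le R(y-\beta).$$

We estimate $\alpha-\beta$ using *trials*. A trial has a level $\theta$ and a precision $J$. It uses estimates $\hat f,\hat g$ that are accurate to within $J/4$.

First, bisect on $\zeta\mathbb Z\cap[-1,D+2]$ to find $x$ with $\hat f(x)<\theta\le\hat f(x+\zeta)$. The first grid point is declared below $\theta$, and the last above it, without evaluation. Find $y$ for $g$ in the same way. Accept, and return $x-y$, if

$$\hat f(x-2\zeta),\ \hat g(y-2\zeta)\le\theta-J/2
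\quad\text{and}\quad
\hat f(x+3\zeta),\ \hat g(y+3\zeta)\ge\theta+J/2.$$

A trial uses $O(L^2/J^2)$ labels.

**2. An accepted answer is correct.** Acceptance implies

$$R(x-3\zeta-\alpha)\le f(x-2\zeta)<g(y+3\zeta)\le R(y+3\zeta-\beta).$$

By monotonicity, $x-y-(\alpha-\beta)<6\zeta$. Exchanging $f$ and $g$ gives the opposite bound, so the error is at most $6\zeta$.

**3. Good levels are accepted.** Call $(\theta,J)$ *good* if some $z$ satisfies $R(z)\le\theta-J$ and $R(z+\zeta)\ge\theta+J$. Necessarily $-\zeta<z<D$. Then $f\le\theta-J$ up to $\alpha+z$, and $f\ge\theta+J$ from $\alpha+z+2\zeta$ onward. Bisection therefore returns

$$\alpha+z-\zeta<x<\alpha+z+2\zeta,$$

and both tests on $f$ pass. The same argument applies to $g$.

**4. Choosing the trials.** Draw $\theta$ uniformly from $[0,1]$. Draw $J$ from the powers of two in $[\zeta^2,1]$, with probability proportional to $J^2$. The expected cost of a trial is $O(L^3)$.

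Let $r_k=R((k+1)\zeta)-R(k\zeta)$. If $r_k\ge8\zeta^2$, some available $J$ lies in $(r_k/8,r_k/4]$. With this $J$, the middle half of $[R(k\zeta),R((k+1)\zeta)]$ consists of good levels. These sets of levels are disjoint, so a trial is good with probability at least

$$c\sum_{r_k\ge8\zeta^2}r_k^3\ \ge\ c\Big(\sum_k r_k^3-64\zeta^4\Big)\ \ge\ c'\kappa_3(G,\varepsilon),$$

by Lemma 1. Repeat independent trials until one accepts, up to a maximum of $CL/\varepsilon^2$ trials. Since $\kappa_3\ge c\varepsilon^2$, the probability that none is good is as small as that of a failed estimate. By Wald's identity, the expected cost is $O(L^3/\kappa_3(G,\varepsilon))$.

**5. Recovering the event.** Put $\zeta=\varepsilon/42$. By (3), the queries $(s_0,s_0+x)$ and $(t_0-y,t_0)$ have means $R(x-\alpha)$ and $R(y-\beta)$, where $\alpha=a-s_0$ and $\beta=t_0-b$. Aligning them gives $a+b$ to within $6\zeta$, and hence the midpoint to within $3\zeta$.

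A segment of length $y$ centered at this estimate contains the correctly centered segment of length $y-6\zeta$. Its mean therefore lies between $R(y-6\zeta)$ and $R(y)$. Align this curve with $R(x-\alpha)$, using step $6\zeta$ and $\beta=0$. This gives $a$ to within $36\zeta$, and then $b$ to within $42\zeta$.

Summing over events and adding the cost of Lemma 2 proves the upper bound. Failed estimates do not change the order of the expected cost. After a failure, the limit on trials keeps the expected remaining cost at $O(TL^4/\varepsilon^2)$, and failures have probability at most $\delta(\varepsilon/T)^4$.

**6. Lower bound.** Cut a circle of circumference $1$ into arcs of lengths $p_k$, and rotate it by a uniform random amount $\xi$. Let $y_k\in(0,1]$ be the starting point of arc $k$, and set $c_k=y_k/2$. This law has profile $p$.

Put $F_\xi(y)=\sum_kp_k\mathbf 1[y_k\le y]$ for $y\in[0,1]$. An arc entirely inside or outside $(0,y]$ contributes equally to $F_\xi(y)$ and to the length $y$. Hence $|F_\xi(y)-y|$ is at most the total length of the arcs containing $0$ and $y$. A fixed point lies in arc $k$ with probability $p_k$, so

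$$\mathbb E_\xi\,(F_\xi(y)-y)^2\le4\|p\|_3^3. \tag{5}$$

The two hypotheses are the events $(1,2)$ and $(1+\Delta,2+\Delta)$, with side information $\xi$. Let $P_{0,\xi}$ and $P_{1,\xi}$ be the transcript laws. Let $U_0$ and $U_1$ be the transcript laws for the same events when $\gamma$ is uniform on $(0,1/2]$.

The distribution of the queries under $U_i$ does not depend on $\xi$. The chain rule and (5) therefore give

$$\mathbb E_\xi\,\mathrm{KL}(U_i\|P_{i,\xi})\le Cn\|p\|_3^3.$$

Under the uniform law, shifting the event changes each label probability by $O(\varepsilon)$. Thus $\mathrm{KL}(U_0\|U_1)\le Cn\varepsilon^2$. Pinsker's inequality and the triangle inequality yield

$$\mathbb E_\xi\,\mathrm{TV}(P_{0,\xi},P_{1,\xi})\le C\sqrt{n(\|p\|_3^3+\varepsilon^2)}.$$

Together with (4) and $n=20B/M$, this proves the lower bound. ∎

### A.5 Proof of Theorem 3

#### A.5.1 Upper Bound

**1. The query list.** Put $\eta_0=\min\{1/10,(1-\bar\gamma)/3\}$. Let $n$ be the least power of two above $C_0\Phi L^{3/2}$, for a large constant $C_0$, and let $\Lambda=\mathbb Z/n$. Include the queries of Lemma 2. For every $z\in\eta_0\mathbb Z\cap[-1,T+1]$ and $x\in\Lambda\cap(0,D+1]$, also query $(z,z+x)$ and $(z-x,z)$ three times each. This is a list of $O(Tn)$ queries.

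For each event, Lemma 2 identifies points of $\eta_0\mathbb Z$ with

$$s_0\in[a-3\eta_0,a],\qquad s_1\in[a,a+3\eta_0],\qquad t_0\in[b,b+3\eta_0].$$

Put $\alpha=a-s_0$, and note that $b-s_1\ge\bar\gamma d$. By (3), the queries starting at $s_0$ and $s_1$ provide independent bits with

$$\mathbb EY(x)=R(x-\alpha),\qquad \mathbb EZ(x)=\mathbb EZ'(x)=R(x),\qquad x\in\Lambda. \tag{6}$$

When $x\le0$, or when the query would extend past $t_0$, the required mean is known to be $\rho$ or $1-\rho$, and we simulate the bit. It suffices to estimate $\alpha$, since the offset is handled by reversing time.

**2. The decoder.** Consider each pair of powers of two $J\in[\varepsilon^2,1]$ and $\ell\in[\varepsilon,2\varepsilon^{-4}]$. Let $\bar Z_k$ be the average of $Z'$ over the block $I_k=(k\ell,(k+1)\ell]$. Mark each block meeting $(0,D]$ for which $\bar Z_{k+1}-\bar Z_{k-1}\ge J/2$.

Let $A$ be the set of grid points in blocks whose index is within $2$ of a marked index. For $\tau\in\Lambda\cap[0,1]$, define

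$$S(\tau)=\sum_{x\in A}\big(Y(x+\tau)-Z(x)\big).$$

Condition on $Z'$. By Hoeffding's inequality, $S(\tau)$ is within $\nu=C\sqrt{L|A|}$ of its mean. The decoder returns the smallest $\tau$ for which $S(\tau)>\nu$ for some pair $(J,\ell)$.

For $\tau\le\alpha$ the mean is nonpositive, so the output exceeds $\alpha$. We show that some pair accepts a $\tau\le\alpha+\varepsilon$.

**3. A successful pair.** Take $h$ from (2) and round it up to a power of two, which loses at most a factor $2$ in (2). Let $\mu$ be the measure with $\mu((x,y])=R(y)-R(x)$, and let $r_k=\mu((kh,(k+1)h])$.

By Lemma 1, $\sum r_k^4\asymp\kappa_4(G,h)\ge c\varepsilon^3$. Cells with $r_k<2\varepsilon^2$ contribute at most $8\varepsilon^6$. Grouping the other cells dyadically, we find an available $J$ such that $\lambda=\sum_{r_k\ge J}r_k$ satisfies

$$\lambda J^3\ge c\,\kappa_4(G,h)/L,\qquad\lambda\ge J. \tag{7}$$

Let $\ell$ be the least power of two that is at least $\max\{h,\,C_1L/(nJ^2)\}$. For a large constant $C_1$, each difference $\bar Z_{k+1}-\bar Z_{k-1}$ is then accurate to within $J/4$. Its mean lies between $\mu(I_k)$ and $\mu(I_{k-1}\cup I_k\cup I_{k+1})$.

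Consequently, every block containing a cell of mass at least $J$ is marked. Moreover, every marked block together with its two neighbors has mass at least $J/4$. Let $A_1$ be the union of the marked blocks and their neighbors, and put $m=\mu(A_1)$. There are at most $12m/J$ marked blocks, so

$$m\ge\lambda,\qquad |A|\le60n\ell m/J.$$

Choose $\tau\in\Lambda$ with $\varepsilon/2\le\tau-\alpha\le\varepsilon$. For $w\in A_1$, the interval $[w-(\tau-\alpha),w)$ contains at least $n\varepsilon/4$ grid points, all of which belong to $A$. Hence

$$\mathbb ES(\tau)=\sum_{x\in A}\mu\big((x,x+\tau-\alpha]\big)\ge mn\varepsilon/4.$$

This exceeds $2\nu$ provided that $n\varepsilon^2\lambda J\ge CL\ell$. By the choice of $\ell$, it suffices to have

$$n\varepsilon^2\lambda J\ge CLh\qquad\text{and}\qquad n^2\varepsilon^2\lambda J^3\ge CL^2.$$

By (7), $\lambda J\ge\sqrt{\lambda J^3}\ge c\sqrt{\kappa_4(G,h)/L}$. Both conditions now follow from (2) and $h\ge\varepsilon$ when $C_0$ is large. ∎

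#### A.5.2 Lower Bound

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use that $H^2$ is jointly convex and subadditive over products, that $H$ is a metric satisfying data processing, and that $\mathrm{TV}\le H$.

**1. A prior that can be refined.** For an interval $Q$, let $\pi_Q$ be the law of the average of three independent uniform points of $Q$. Its density is a quadratic spline bounded by $3/|Q|$. For $|Q|=1$, the square root of this density is Lipschitz and compactly supported. By scaling,

$$H^2(\pi_Q,\pi_{Q+\Delta})\le C\omega(Q),\qquad\omega(Q):=(\Delta/|Q|)^2. \tag{8}$$

Revealing which half of $Q$ contains each of the three points expresses $\pi_Q$ as a mixture of laws $\pi_{Q'}$, where $Q'\subset Q$ and $|Q'|=|Q|/2$. Repeating this produces a random nested chain $Q_0\supset Q_1\supset\cdots$.

**2. The hypotheses.** Merge the entries of $p$ below $\varepsilon^{2/3}$ into groups of mass between $\varepsilon^{2/3}$ and $2\varepsilon^{2/3}$, with at most one lighter group left over. Merged entries will share a criterion. The resulting vector $\tilde p$ has at most $\varepsilon^{-2/3}+1$ entries, and

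$$\|\tilde p\|_4^4\le\|p\|_4^4+8\varepsilon^2.$$

Choose intervals $I_k\subset(0,1/4)$ of lengths $(\tilde p_k+\varepsilon^{2/3})/30$, at least $3\Delta$ apart. They fit when $\varepsilon$ is small. Draw $\xi\in[0,1/4]$ and $b\in[1,3/2]$ independently and uniformly. These two values are the side information.

Given them, draw independent thresholds $w_k\sim\pi_{\xi+I_k}$. Measuring time from the onset, the event is $(0,b)$ under hypothesis 0 and $(0,b+\Delta)$ under hypothesis 1. In both cases $\gamma d=w_k$ with probability $\tilde p_k$, so the law has profile $p$.

**3. The queries.** For each query $(s_j,t_j)$, we may replace $s_j$ by $\max\{s_j,0\}$. A query has *type 1* if $t_j\le b$, and we then put $x_j=t_j-s_j$. Otherwise it has *type 2*, and we put $x_j=b-s_j$. Under hypothesis 0, its mean is $R(x_j)$.

Under hypothesis 1, the means of type 1 are unchanged. Those of type 2 become $R(x_j+\Delta)$, unless $b<t_j<b+\Delta$. For a given query this exception has probability at most $2\Delta$. Given $b$, it alters the mean by at most $4\Delta$ on average over $\xi$ and the thresholds. We may therefore use $R(x_j+\Delta)$ for all queries of type 2, at an expected cost of $Cn\varepsilon^2$ in $H^2$.

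Given $(b,\xi)$, let group $k$ consist of the queries with $x_j$ within $\Delta$ of $\xi+I_k$. Its labels depend only on $w_k$, so the groups are independent. Labels outside the groups have the same fixed law under both hypotheses. We can thus bound $H^2$ for each group and add the results.

**4. One group.** Fix $k$, and write $r=\tilde p_k$ and $r'=(1-2\rho)r$. Given $w_k=w$, the labels have means $m+r'\mathbf 1[x_j\ge w]$, where $m$ and $m+r'$ lie in $[\rho,1-\rho]$. Call their joint law $P_w$.

Let $P_w^{(2)}$ be the law obtained by increasing each $x_j$ of type 2 by $\Delta$. Let $P_w^{(1)}$ be the law obtained by instead decreasing each $x_j$ of type 1 by $\Delta$. For $\iota=1,2$, define

$$V_\iota(Q)=H^2\Big(\int P_w\,d\pi_Q,\ \int P_w^{(\iota)}\,d\pi_Q\Big),$$

$$N_\iota(Q)=r^2\,\#\{j\text{ of type }\iota:\operatorname{dist}(x_j,Q)\le\Delta\}.$$

We need to bound $V_2(Q_0)$ for $Q_0=\xi+I_k$. Since $P_w^{(1)}=P_{w+\Delta}^{(2)}$, (8) gives

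$$V_2(Q)\le2V_1(Q)+C\omega(Q). \tag{9}$$

We claim that if $\max\{N_1(Q),N_2(Q)\}\le1$, or if $|Q|\le\Delta$, then

$$V_\iota(Q)\le C\omega(Q)N_\iota(Q). \tag{10}$$

Queries counted by neither $N_1(Q)$ nor $N_2(Q)$ factor out of both mixtures, so we discard them. If $|Q|\le\Delta$, convexity and subadditivity give $V_\iota\le CN_\iota$, which implies (10).

In the other case, use independent $\mathrm{Ber}(m)$ labels $l_j$ as the reference measure. Put $\chi_j=(l_j-m)/(m(1-m))$ and $\chi_S=\prod_{j\in S}\chi_j$. The density of $P_w$ is $f_w=\prod_j(1+r'\mathbf 1[x_j\ge w]\chi_j)$, so the first mixture has density

$$f=1+\sum_{S\ne\emptyset}(r')^{|S|}\,\pi_Q\Big(w\le\min_{j\in S}x_j\Big)\,\chi_S.$$

Let $f'$ be the density of the second mixture. Its coefficient of $\chi_S$ differs from that of $f$ by at most $3r^{|S|}\Delta/|Q|$, and only if $S$ contains a query of type $\iota$.

For independent bits whose outcomes all have probability at least $\rho$, the general hypercontractivity theorem (O'Donnell, 2014, Chapter 10) gives

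$$\Big\|\sum_S a_S\chi_S\Big\|_4^2\le\sum_S(3/\sqrt\rho)^{|S|}a_S^2\|\chi_S\|_2^2$$

for all real coefficients $a_S$. It follows that

$$\|f-f'\|_4^2\le C\omega(Q)N_\iota e^{C(N_1+N_2)}.$$

Also $\mathbb E(1+r'\chi_j)^{-2}\le1+Cr^2$, because $\mathbb E\chi_j=0$ and $1+r'\chi_j\ge\rho$. Jensen's inequality then gives $\|1/f\|_2\le e^{C(N_1+N_2)}$. Finally,

$$V_\iota(Q)\le\mathbb E\frac{(f-f')^2}{f}\le\|f-f'\|_4^2\,\|1/f\|_2,$$

which proves (10).

**5. Refining the prior.** We now show that the hypotheses can be distinguished only where both types of query are dense. Follow the chain of Step 1 up to the first index $K\ge1$ with $|Q_K|\le\Delta$. Then $K=O(\log(1/\varepsilon))$.

Along the chain, $N_1$ and $N_2$ are nonincreasing, and $V_1$ and $V_2$ are submartingales by convexity. Let $i'$ be the first index with $\min\{N_1,N_2\}\le1$, and let $i''$ be the first with $\max\{N_1,N_2\}\le1$. Cap both at $K$. Then $i'\le i''$, and (10) applies at $i''$. Put

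$$\Gamma_i=\omega(Q_i)N_1(Q_i)N_2(Q_i).$$

By optional stopping, $V_2(Q_0)\le\mathbb EV_2(Q_{i'})$. There are two cases at index $i'$.

*Case (i): $N_2(Q_{i'})\le1$.* Continue with $V_2$ until $i''$, where (10) gives the bound $C\omega(Q_{i''})N_2(Q_{i''})$. If $i''=0$, this is $C\omega(Q_0)N_2(Q_0)$. Otherwise $N_1(Q_{i''-1})>1$, so it is at most $C\Gamma_{i''-1}$.

*Case (ii): $N_2(Q_{i'})>1$.* Apply (9), and continue with $V_1$ until $i''$. This gives the bound

$$C\omega(Q_{i'})+C\omega(Q_{i''})N_1(Q_{i''}).$$

The first term is at most $C\omega(Q_0)N_2(Q_0)$ if $i'=0$, and at most $C\Gamma_{i'-1}$ otherwise. In this case $i''>0$ and $N_2(Q_{i''-1})>1$, so the second term is at most $C\Gamma_{i''-1}$.

Combining the two cases,

$$V_2(Q_0)\le C\omega(Q_0)N_2(Q_0)+C\sum_{i<K}\mathbb E\,\Gamma_i. \tag{11}$$

**6. Averaging.** The position of $Q_i$ relative to $\xi$ is independent of $(b,\xi)$, and $|Q_i|>\Delta$ for $i<K$. Bound $N_1(Q_i)$ by counting all the values $t_j-s_j$ near $Q_i$, regardless of type. This count does not depend on $b$. Bound $N_2(Q_i)$ in the same way, using all the values $b-s_j$.

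Averaging first over $b$ and then over $\xi$ gives

$$\mathbb EN_2(Q_i)\le Cr^2n|Q_i|,\qquad \mathbb E\big[N_1(Q_i)N_2(Q_i)\big]\le Cr^4n^2|Q_i|^2.$$

Since $|Q_0|\ge r/30$, the expectation of (11) is at most $Cn\varepsilon^2r+Cn^2\varepsilon^2r^4\log(1/\varepsilon)$. Summing over the groups and including the error from Step 3, we obtain

$$\mathbb EH^2\le Cn\varepsilon^2+Cn^2\varepsilon^2\big(\|p\|_4^4+\varepsilon^2\big)\log(1/\varepsilon).$$

By (4), the left side is at least $9/25$. Hence

$$n\ge\frac{c}{(\varepsilon\|p\|_4^2+\varepsilon^2)\sqrt{\log(1/\varepsilon)}}.$$

Substituting $n=20B/\lfloor T/4\rfloor$ completes the proof. ∎

### A.6 Proof of Theorem 4

Here $G$ also denotes the distribution function.

**1. Adaptive upper bound.** By Lemma 1, some interval $(x,x+\zeta/D]$ has $G$-mass at least $c\kappa_\infty(G,\varepsilon)$. Choose $\theta$ and $J$ so that

$$\theta-J=\rho+(1-2\rho)G(x),\qquad\theta+J=\rho+(1-2\rho)G(x+\zeta/D).$$

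This pair is good in the sense of Appendix A.4, with $z=xd$, for every $d\le D$. Each alignment therefore needs a single trial, at cost $O(L^2/\kappa_\infty(G,\varepsilon)^2)$.

**2. Non-adaptive upper bound.** Use the list of Appendix A.5.1, with $n$ a large constant multiple of $L/(\varepsilon\min_i\kappa_2(G_i,\varepsilon))$. Collect the bits $Y(x)$ and $Z(x)$ of (6) for $x\in\Lambda\cap[0,D+1]$, and call their mean vector $\mathbf m$.

A candidate $(\alpha',d')\in\Lambda^2\cap([0,1]\times[1,D])$ predicts a mean vector $\mathbf m'$ through the thresholds $\alpha'+\gamma d'$ for $Y$ and $\gamma d'$ for $Z$. Choose the candidate $\hat{\mathbf m}$ with the smallest squared error.

Rounding the true parameters to the grid moves every threshold by at most $2/n$. The rounded candidate $\mathbf m_0$ thus has $\|\mathbf m_0-\mathbf m\|_2^2\le\|\mathbf m_0-\mathbf m\|_1\le C$. Comparing squared errors and applying Hoeffding's inequality to every candidate gives

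$$\|\hat{\mathbf m}-\mathbf m\|_2^2\le\|\mathbf m_0-\mathbf m\|_2^2+C\sqrt L\,\|\hat{\mathbf m}-\mathbf m_0\|_2.$$

Hence $\|\hat{\mathbf m}-\mathbf m\|_2^2\le CL$.

Now consider a candidate with $|\alpha'-\alpha|>\varepsilon$. Partition the criteria into cells of length $\varepsilon/(8D)$, with masses $g_k$. For any $\gamma$, the displacements of the two thresholds differ by $\alpha'-\alpha$, so one of them exceeds $\varepsilon/2$ in absolute value. Within a cell, each threshold varies by at most $\varepsilon/8$.

For each cell there are therefore at least $n\varepsilon/8$ coordinates at which one parameter pair predicts detection for the whole cell and the other for none of it. At a given coordinate, the two sets of detecting criteria are nested, so the masses of such cells add. By Lemma 1,

$$\|\mathbf m'-\mathbf m\|_2^2\ge(1-2\rho)^2\,\frac{n\varepsilon}{8}\sum_kg_k^2\ge cn\varepsilon\,\kappa_2(G,\varepsilon)>CL.$$

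Such a candidate is not selected. The offset is again handled by reversing time.

**3. Lower bounds.** Compare the events $(a,a+1)$ and $(a+\Delta,a+1+\Delta)$, with side information $a$ uniform on $[1,3/2]$. By (3), the mean of a query $(s,t)$ changes by at most the larger of

$$G(t-a)-G(t-a-\Delta)\quad\text{and}\quad G(a+1+\Delta-s)-G(a+1-s).$$

Both are at most $3\kappa_\infty(G,\varepsilon)$. For an adaptive method, the KL divergence is thus at most $Cn\kappa_\infty(G,\varepsilon)^2$.

For a fixed query, the squared change averaged over $a$ is at most

$$4\int\big(G(x+\Delta)-G(x)\big)^2dx=4\,\mathbb E(\Delta-|\gamma-\gamma'|)_+\le4\Delta\,\kappa_2(G,\Delta)\le C\varepsilon\,\kappa_2(G,\varepsilon),$$

where $\gamma$ and $\gamma'$ are independent draws from $G$. For a fixed list, the expected KL divergence is thus at most $Cn\varepsilon\,\kappa_2(G,\varepsilon)$. Pinsker's inequality and (4) give both lower bounds. ∎
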